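# On the necessity of almost convexity: the plane versus higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carlota and Chá proved that almost convexity turns relaxed solutions of autonomous control problems into true ones. We ask how much of this hypothesis is needed if the conclusion is to survive the addition of a smooth state cost. Consider a planar control-affine system with bounded coefficients, a fixed control set, a superlinear cost, and data of class $C^2$ in the state. Suppose that almost convexity fails at one state at which the lagrangian equals its bipolar at zero velocity. We construct a quadratic state cost and boundary data for which no admissible pair attains the relaxed minimum. In every dimension $n\ge3$, a quartic lagrangian shows that the analogous statement is false.

For finite superlinear $C^2$ lagrangians without state constraints, we prove that almost convexity is needed only at the points satisfying Goh's identity. In the plane, this weaker condition is necessary and sufficient for existence under all nonnegative $C^1$ state costs. For analytic lagrangians in any dimension, it is necessary up to a null set.

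**Key–Words:** Optimal control, almost convexity, non-existence of minimizers, Goh condition

## 1 Introduction

In a non-convex control problem, minimizing sequences may oscillate ever faster without producing an optimal control. For autonomous problems one kind of oscillation is harmless: alternating between two speeds along the same path can be replaced by a change of clock. We investigate whether other kinds are harmless too.

Given a continuous *potential* $g:\mathbb R^n\to[0,\infty)$, let $(\mathcal P_g)$ be the problem of minimizing

$$\int_0^T\big[f_0(x(t),u(t))+g(x(t))\big]\,dt$$

over absolutely continuous $x$ and measurable $u$ satisfying

$$x'=f(x,u):=A_0(x)+B_0(x)u,\qquad u\in U,\qquad x(0)=A,\quad x(T)=B.$$

Set $L(s,v):=\inf\{f_0(s,u):u\in U,\ f(s,u)=v\}$, let $L^{**}$ be its bipolar in $v$, and write

$$I(x):=\int_0^T[L(x,x')+g(x)]\,dt,\qquad I_c(x):=\int_0^T[L^{**}(x,x')+g(x)]\,dt.$$

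Under our hypotheses, measurable selection makes $(\mathcal P_g)$ equivalent to minimizing $I$. A minimizer of $I_c$ with finite value is a *relaxed solution*. We call $(\mathcal P_g)$ *exact* if, for all $A,B,T$ with finite relaxed minimum, some admissible pair attains that minimum. For finite, continuous and superlinear $L$, this just means that $(\mathcal P_g)$ has a solution for all data.

Almost convexity was introduced by Cellina and Ornelas [6] for differential inclusions and by Carlota and Ornelas [4] for lagrangians. The hypothesis (ACH) of Carlota and Chá [3] is almost convexity of $L$, written in terms of the controls. It does not involve $g$, so in the superlinear case it gives exactness for every potential. Other sufficient conditions for existence use concavity in the state [5], optimality conditions [12], [13], or a Palais–Smale property [7]. For the scalar case see [1] and [10]. The closest precedent we know for a converse is recalled in [10]: with zero boundary values, $\int[(x'-\alpha)^2(x'-\beta)^2+x^2]\,dt$ has a minimizer exactly when $0\notin(\alpha,\beta)$.

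For vector problems one would like to penalize the distance to a curve, leaving changes of speed as the only option. A smooth penalty need not achieve this. An oscillation of amplitude $d$ pays a penalty of order $d^2$, while the dependence of $L$ on the state may reward it at order $d$. The outcome depends on the dimension.

- Let $n=2$, assume the Basic Hypotheses of section 3, and suppose $L(\cdot,0)=L^{**}(\cdot,0)$. Then almost convexity **cannot be weakened**: it is equivalent to exactness for all squares of affine functions (Theorem 11).
- For $n\ge3$ it **can** be weakened. A quartic lagrangian with $L(\cdot,0)=L^{**}(\cdot,0)$, almost convex at no state, has minimizers for all $C^1$ potentials and all data (Example 16).
- For finite superlinear $C^2$ lagrangians, almost convexity at the *Goh points* suffices for existence under all $C^1$ potentials (Theorem 12). It is necessary if $n=2$ (Theorem 13), and necessary up to a null set if $L$ is analytic (Theorem 14).

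Our setting is narrower than that of [3]: the control set is fixed, there is no state constraint, and we assume growth and regularity in the state. Also, when $L$ takes the value $\infty$, failure of exactness does not exclude a minimizer whose cost exceeds the relaxed minimum.

The planar construction has four steps.

**Step 1.** From the failure of almost convexity, find a direction that is optimal for the relaxed system but not for the original one.

**Step 2.** Fix the energy, as in the Maupertuis principle, and write the cost as a line integral plus a nonnegative remainder.

**Step 3.** Choose the potential and the energy so that the curl of the line integrand changes sign across a set of positive length.

**Step 4.** Show that every relaxed solution passes through this set.

The use of Green's theorem on planar singular arcs goes back to Miele [14]. Here we assume no smoothness or nondegeneracy in the control, so the curl is only a bounded function and no smooth singular arc is available. Step 3 deals with this.

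Section 2 contains definitions and known facts, and section 3 the hypotheses and auxiliary results. The main theorems are proved in section 4, and section 5 gives examples.

## 2 The Lagrange problem of the calculus of variations

Throughout, $L:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is lower semicontinuous (lsc), $L(s,\cdot)\not\equiv\infty$, and $L$ is *superlinear*: $L(s,v)\ge\theta(|v|)$ with $\theta(r)/r\to\infty$.

We use the following standard facts [9], [15]. The function $L^{**}$ is lsc, and $I_c$ attains its infimum. Each finite value of $L^{**}$ has a *decomposition*

$$v=\sum_i\alpha_iv^i,\qquad L^{**}(s,v)=\sum_i\alpha_iL(s,v^i),\qquad \alpha_i>0,\quad\sum_i\alpha_i=1,$$

and $n+1$ terms suffice. The function $L^{**}(s,\cdot)$ is affine on $\operatorname{co}\{v^i\}$ and equals $L(s,\cdot)$ at each $v^i$. With

$$H(s,p):=\max_v\{p\cdot v-L(s,v)\},\qquad C(s,p):=\{v:p\cdot v-L(s,v)=H(s,p)\},$$

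we have

$$\operatorname{co}C(s,p)=\partial_pH(s,p)=\{v:L^{**}(s,v)=p\cdot v-H(s,p)\}.\tag{1}$$

**Definition 1** $L$ is *almost convex at* $(s,v)$ if either $L(s,v)=L^{**}(s,v)$, or $v$ has a decomposition into two velocities $\lambda v$, $\Lambda v$ with $0\le\lambda<1<\Lambda$. It is *almost convex* if this holds at every $(s,v)$.

**Definition 2** Suppose that $L$ is finite and differentiable in $s$. Let $D(s,v)$ be the set of velocities occurring in some decomposition of $v$. We call $(s,v)$ a *Goh point* if, for all $v^1,v^2,v^3\in D(s,v)$,

$$(q^3-q^1)\cdot(v^2-v^1)=(q^2-q^1)\cdot(v^3-v^1),\qquad q^i:=\nabla_sL(s,v^i).\tag{2}$$

Identity (2) is Goh's condition [11], with the weights of a decomposition regarded as controls. Neither definition is affected by adding a $C^1$ potential.

**Proposition 3** *(See [4, Th. 5] and [3, Prop. 4, Rem. 6].) If $L$ is almost convex, then $I$ has a minimizer and $\min I=\min I_c$.*

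**Proposition 4** *Let $L$ be finite and continuous. Then $L^{**}$ is continuous, the velocities in decompositions stay bounded when $(s,v)$ does, relaxed solutions are Lipschitz, and $\inf I=\min I_c$.*

**Proof:** Since $0\le L^{**}\le L$, the subgradients $p$ of $L^{**}(s,\cdot)$ at $v$ are locally bounded. So are the $v^i$, which lie in $C(s,p)$. The lsc function $L^{**}$ is touched from above at $(s,v)$ by

$$(s',v')\mapsto\sum_i\alpha_iL(s',v^i+v'-v),\tag{3}$$

so it is continuous.

Minimizers for autonomous, Borel, locally bounded and superlinear lagrangians are Lipschitz [8]. Finally, interpolate a relaxed solution by a fine polygonal arc, and replace the velocity on each side by the velocities of a decomposition, taken in succession. Dominated convergence and uniform continuity give $\inf I\le\min I_c$. $\square$

The next proposition is the reparametrization argument of [4], [6]. We include it because we need it with almost convexity assumed along one arc only.

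**Proposition 5** *Let $L$ be finite and continuous. If it is almost convex at $(x(t),x'(t))$ for a.e. $t$, for some relaxed solution $x$, then $I$ has a minimizer.*

**Proof:** Absorb $g$ into $L$. Select measurably $\lambda,\Lambda$ and their weights $1-\alpha,\alpha$, with $\lambda=\Lambda=\alpha=1$ where $L=L^{**}$.

Where $\lambda>0$, the vector $(1,L^{**}(x,x'))$ is a convex combination of the vectors $(1,L(x,rx'))/r$, $r\in\{\lambda,\Lambda\}$, with weights $(1-\alpha)\lambda$ and $\alpha\Lambda$. Lyapunov's theorem, applied on each set $\{1/(j+1)<\lambda\le1/j\}$, gives a measurable choice $r(t)$ that preserves both integrals. Where $\lambda=0$, put $r=\Lambda=1/\alpha$.

Traverse $x$ with the clock $\int dt/r$. Compared with the relaxed solution, this saves the time $T_0=\int_{\{\lambda=0\}}(1-\alpha)\,dt$ and the cost $\int_{\{\lambda=0\}}(1-\alpha)L(x,0)\,dt$. Insert a stop of duration $T_0$ at a point of the arc where $L(\cdot,0)$ is least. The resulting arc has $I\le I_c(x)$. $\square$

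## 3 Basic Hypotheses and auxiliary results

Our Basic Hypotheses are:

**(BH1)** $U\subset\mathbb R^m$ is nonempty and closed, and $A_0,B_0$ are bounded and of class $C^2$.

**(BH2)** $f_0:\mathbb R^n\times U\to[0,\infty)$ is lsc, and $f_0(s,u)\ge\theta_0(|u|)$ with $\theta_0(r)/r\to\infty$.

**(BH3)** For each $R$, the functions $f_0(\cdot,u)$ that take a value at most $R$ on $\{|s|\le R\}$ form a bounded subset of $C^2(\{|s|\le R\})$.

The growth condition is void for compact $U$. The hypotheses hold for every finite superlinear $C^2$ lagrangian, with $f(s,u)=u$.

They imply that $L$ is as in section 2. For bounded $(s,p)$, the controls maximizing $p\cdot f-f_0$ are bounded and have bounded cost. Hence $H$ is locally Lipschitz, and $C$ is upper semicontinuous with compact values.

We say that $L$ *has a gap at* $s$ if there is $p$ such that $0\notin\operatorname{co}C(s,p)$ and some ray from the origin meets $\operatorname{co}C(s,p)$ but not $C(s,p)$.

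**Proposition 6** *Let $n=2$ and suppose that $L$ has no gap at $s$. Let $\ell$ equal $L(s,\cdot)$, except that $\ell(0):=L^{**}(s,0)$. Then $\ell$ is almost convex.*

**Proof:** The function $\ell$ is lsc and $\ell^{**}=L^{**}(s,\cdot)$. Fix $v\ne0$ in $\operatorname{dom}\ell^{**}$. Put $\psi(r)=\ell(rv)$ and $\phi(r)=\ell^{**}(rv)$ for $r\ge0$, and let both be $\infty$ for $r<0$.

Suppose first that $\{rv:r>0\}$ meets the relative interior of $\operatorname{dom}\ell^{**}$. For all but countably many $a\in\mathbb R$, the function $\phi(r)-ar$ has a unique minimizer $r$. We claim that $\psi(r)=\phi(r)$. This is clear if $r=0$. If $r>0$, the chain rule [15, Th. 23.9] gives $p\in\partial\ell^{**}(rv)$ with $p\cdot v=a$. By (1), the closed ray through $v$ meets $\operatorname{co}C(s,p)$ only at $rv$. In particular $0\notin\operatorname{co}C(s,p)$. As there is no gap, $rv\in C(s,p)$, which proves the claim.

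The finite convex functions $\psi^*$ and $\phi^*$ therefore agree on a dense set, so $\psi^{**}=\phi$. A decomposition of $\psi^{**}(1)$ with at most two terms gives almost convexity at $v$.

In the remaining case, a line separates the open ray from $\operatorname{dom}\ell^{**}$ [15, Th. 11.3]. It contains $v$, so it is $\mathbb Rv$. Every decomposition of $v$ then lies on this line. Take its extreme velocities $\lambda v$ and $\Lambda v$, with $\lambda\le1\le\Lambda$. The bipolar is affine between them and $\ell(0)=\ell^{**}(0)$, so a negative $\lambda$ can be replaced by $0$. $\square$

A function is *semiconcave* if it becomes concave after subtracting a multiple of $|\cdot|^2$.

**Proposition 7** *Let $n=2$, assume (BH1)–(BH3), and suppose that $L$ has a gap at some state. Then there are affine coordinates $s=(\tau,y)$, constants $\kappa,\delta,c>0$, a vector $q$, an open ball $\mathcal N\subset\mathbb R^3$ and a Lipschitz map $P:\mathcal N\to\mathbb R^2$ with the following properties, where $P=P(s,e)$:*

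*(a) $H(s,P)=e$, $\ H(s,P-(\delta,0))\le e-c$, and $H(s,q)\le e-c$.*

*(b) Every $v\in C(s,P)$ satisfies $c\le v_1\le1/c$ and $|v_2|>\kappa v_1$, and both signs of $v_2$ occur.*

*(c) $P_1\pm\kappa P_2$ are semiconcave, and $\partial_eP_1\ge c$ wherever $P$ is differentiable.*

**Proof:** Place the state at the origin. Let $p_0$ exhibit the gap, and put $e_0=H(0,p_0)$. Choose a first coordinate that is positive on $\operatorname{co}C(0,p_0)$ and a second one that vanishes on the ray. For some $\kappa>0$, the compact set $C(0,p_0)$ lies in

$$V:=\{v:|v_2|>\kappa v_1>0\}$$

and meets both components of $V$. By (1), $H(0,p_0-(\delta,0))<e_0$ for every small $\delta>0$.

For $(s,e)$ near $(0,e_0)$, maximize $p_1$ over $\{p:H(s,p)\le e\}$. For any controls $u_\pm$, this set is contained in

$$\{p:\ p\cdot f(s,u_\pm)\le f_0(s,u_\pm)+e\}.\tag{4}$$

Take $u_\pm$ maximizing at $(0,p_0)$, with velocities in different components of $V$. Then (4) is a wedge on which $p_1$ is largest only at the vertex, and the vertex tends to $p_0$ as $(s,e)\to(0,e_0)$. For each small $\delta$, the point $p_0-(\delta,0)$ is eventually feasible. Hence a maximizer $P(s,e)$ exists and tends to $p_0$.

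Fix a small $\delta$ and put $q=p_0-(\delta,0)$. On a small ball $\mathcal N$, (a) holds and the sets $C(s,P)$ stay in a compact subset of $V$. The multiplier rule shows that a positive multiple of $(1,0)$ lies in $\operatorname{co}C(s,P)$. This gives (b).

Now fix $z'=(s',e')\in\mathcal N$. Choose $u_\pm$ maximizing at $(s',P(z'))$, with velocities in different components of $V$, and let $\widetilde P(s,e)$ be the vertex of (4). If $\mathcal N$ is small, the vectors $f(s,u_\pm)$ stay in fixed compact subsets of these components. By (BH1) and (BH3), the maps $\widetilde P$ are then bounded in $C^2(\mathcal N)$, uniformly in $z'$.

For $|w|\le\kappa$, the vector $(1,w)$ is a positive combination $a_+f(s,u_+)+a_-f(s,u_-)$. Thus $P\cdot(1,w)\le\widetilde P\cdot(1,w)$ on $\mathcal N$, with equality at $z'$. As the minimum of a family bounded in $C^2$, the function $P\cdot(1,w)$ is Lipschitz and semiconcave. If $P$ is differentiable at $z'$, the case $w=0$ gives $\partial_eP_1=\partial_e\widetilde P_1=a_++a_-\ge c$ there. $\square$

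**Proposition 8** *In the situation of Proposition 7, there are numbers $k>0$, $y_0$, $E$, a closed square $Q$ with sides parallel to the axes, and a compact set $\Gamma\subset Q$ with the following properties. Put*

$$e(y):=E+k(y-y_0)^2,\qquad\omega(s):=P(s,e(y)),\qquad\mu:=\partial_y\omega_1-\partial_\tau\omega_2.$$

*(a) $\omega$ is defined and Lipschitz on $Q$, and the side of $Q$ times $\|\mu\|_{L^\infty(Q)}$ is at most $\delta$.*

*(b) $\Gamma$ is the graph of a $\kappa/2$-Lipschitz function on a set $\Theta\subset\mathbb R$. It contains the centre of $Q$, whose abscissa is a density point of $\Theta$.*

*(c) For each $(\hat\tau,\hat y)\in\Gamma$, we have $(y-\hat y)\mu>0$ a.e. in $Q\cap\{|y-\hat y|>\kappa|\tau-\hat\tau|\}$.*

**Proof:** On the set $\mathcal N'$ where $P$ is differentiable, define the bounded function

$$\rho:=\frac{\partial_\tau P_2-\partial_yP_1}{2\,\partial_eP_1}.$$

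By Alexandrov's theorem, in the form [16, Th. 13.51], the gradient of a semiconcave function is almost everywhere differentiable relative to its domain. Hence there are $N\ge\max\{1,\sup|\rho|\}$ and a compact set $Z\subset\mathcal N'$ of positive measure such that

$$|\rho(z')-\rho(z)|\le N|z'-z|\qquad(z\in Z,\ z'\in\mathcal N').\tag{5}$$

Fix $k>6N^2(1+2/\kappa)$. The map

$$\Phi:Z\to\mathbb R^3,\qquad\Phi(\tau,y,e)=(\tau,\ y-\rho/k,\ e-\rho^2/k),$$

differs from the identity by a $1/2$-Lipschitz map, so $\Phi(Z)$ has positive measure. By Fubini's theorem we can choose $(y_0,E)$ such that

- the set $\{\tau:(\tau,y_0,E)\in\Phi(Z)\}$ has positive measure, and
- $(s,e(y))\in\mathcal N'$ for a.e. $s$ with $(s,e(y))\in\mathcal N$.

Indeed, the second requirement holds for every $y_0$ and a.e. $E$. It gives

$$\mu=2\,\partial_eP_1\,\big[k(y-y_0)-\rho(s,e(y))\big]\quad\text{a.e.}\tag{6}$$

Let $\Gamma_0$ be the compact set of those $s$ for which $(s,e(y))\in Z$ and the bracket in (6) vanishes. Its projection on the $\tau$-axis is the set in the first requirement, and $|y-y_0|\le N/k$ on $\Gamma_0$.

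On the strip $|y-y_0|\le2N/k$ we have $|e'|\le4N$. Let $(\hat\tau,\hat y)\in\Gamma_0$. By (5), wherever the bracket is defined in this strip, it differs from $k(y-\hat y)$ by at most $5N^2(|\tau-\hat\tau|+|y-\hat y|)$. It therefore has the strict sign of $y-\hat y$ whenever $|y-\hat y|>\frac\kappa2|\tau-\hat\tau|$. In particular, $\Gamma_0$ is a $\kappa/2$-Lipschitz graph.

Centre a sufficiently small square $Q$ at a point of $\Gamma_0$ lying over a density point of its projection, and put $\Gamma=\Gamma_0\cap Q$. $\square$

The last auxiliary result is a version of Goh's necessary condition. It uses only one derivative in the state and holds in any dimension.

**Proposition 9** *Let $L$ be finite, let $L$ and $\nabla_sL$ be continuous, and let $g\in C^1$. If $x$ is a relaxed solution, then $(x(t),x'(t))$ is a Goh point for a.e. $t$.*

**Proof:** Absorb $g$ into $L$, and suppose that the conclusion fails. Averaging three decompositions puts any three elements of $D(s,v)$ into a single decomposition. By measurable selection and Lusin's theorem, there is a compact set $F\subset(0,T)$ of positive measure on which $x'$ has a decomposition $\sum\alpha_i(t)v^i(t)$, with a fixed number of continuous terms, whose first three velocities violate (2).

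For $j=2,3$ put $w^j=v^j-v^1$ and $z^j=q^j-q^1$. Let $t_0\in F$ be a density point. After interchanging indices if necessary,

$$\gamma:=(z^3\cdot w^2-z^2\cdot w^3)(t_0)<0.$$

Let $b:\mathbb R\to\mathbb R^2$ vanish outside $[0,4]$ and take the values $(1,0),(0,1),(-1,0),(0,-1)$ on the successive unit subintervals. Fix $\varepsilon>0$ smaller than all the weights on $F$. For small $h>0$ set

$$(\beta_2,\beta_3)(t)=\mathbf 1_F(t)\sum_{j=0}^na_j\,b\Big(\frac{t-t_0}h-4j\Big),\qquad\xi(t)=\int_0^t(\beta_2w^2+\beta_3w^3).$$

The condition $\xi(T)=0$ consists of $n$ linear equations, so it has a solution $a\in\mathbb R^{n+1}$ with $|a|=\varepsilon$. Then $\xi=O(h)$, and $\xi$ is supported in an interval of length $O(h)$.

Put $\beta_1=-\beta_2-\beta_3$ and $\beta_i=0$ for $i>3$. On $F$,

$$L^{**}(x\pm\xi,x'\pm\xi')\le\sum_i(\alpha_i\pm\beta_i)L(x\pm\xi,v^i).$$

Off $F$, the same holds with any decomposition and all $\beta_i=0$. All the velocities involved are bounded, by Proposition 4. Adding the two inequalities and integrating gives

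$$I_c(x+\xi)+I_c(x-\xi)-2I_c(x)\le2\int_F(\beta_2z^2+\beta_3z^3)\cdot\xi\,dt+o(h^2).$$

Freezing $w^j,z^j$ at $t_0$ and removing the restriction to $F$ changes the integral by $o(h^2)$. After this change, $\xi$ traverses $n+1$ closed parallelograms, and the $j$-th contributes $\gamma a_j^2h^2$ to the integral. The right-hand side is thus $2\gamma\varepsilon^2h^2+o(h^2)<0$, contrary to minimality. $\square$

## 4 Main results

**Theorem 10** *Let $n=2$, assume (BH1)–(BH3), and suppose that $L$ has a gap at some state. Then there are a potential $g$, equal to the square of an affine function, and data $A,B,T$ for which relaxed solutions exist and each of them satisfies $L^{**}(x,x')<L(x,x')$ on a set of positive measure. In particular, $(\mathcal P_g)$ is not exact.*

**Proof:** Use the objects of Propositions 7 and 8, and put $g=k(y-y_0)^2$. For $s\in Q$ define

$$\sigma(s,v):=L^{**}(s,v)+g(s)+E-\omega(s)\cdot v.$$

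Fenchel's inequality and Proposition 7(a) give

$$\sigma\ge0,\qquad\sigma\ge c-\delta v_1,\qquad L^{**}+g+E\ge c+q\cdot v.\tag{7}$$

By (1), $\sigma=0$ exactly when $v\in\operatorname{co}C(s,\omega(s))$.

Call an oriented segment in $Q$ *flat* if $\tau$ increases along it and its slope lies in $[-\kappa,\kappa]$. By Proposition 7(b), a flat segment can be traversed with $\sigma=0$. For instance, use the largest speed with this property. It is an upper semicontinuous function of position, bounded above and away from zero.

*Choice of the data.* Take $A,B\in\Gamma$ near the centre of $Q$, with $d:=\tau_B-\tau_A>0$ and with $\Theta\cap(\tau_A,\tau_B)$ of positive measure. Minimize

$$\mathcal A(x):=I_c(x)+ET=\int_x\omega\cdot ds+\int_0^T\sigma(x,x')\,dt$$

over all $T>0$ and all arcs in $Q$ from $A$ to $B$.

The segment $AB$ is flat and has $\mathcal A=O(d)$. By the last inequality in (7), any competitor that is at least as good has $T=O(d)$, and hence $I_c=O(d)$. Superlinearity keeps $T$ away from zero along a minimizing sequence, so the direct method gives a minimizer. Fix $T$ to be its duration.

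Now let $x=(\tau(\cdot),y(\cdot))$ be any relaxed solution in the whole plane for the data $A,B,T$. Since $T$ and $I_c(x)$ are $O(d)$, its length is $O(d)$. If $A,B$ were chosen close enough to the centre, $x$ stays in $Q$. It therefore minimizes $\mathcal A$.

*The arc passes through $\Gamma$.* Fix $\hat s=(\hat\tau,\hat y)\in\Gamma$ with $\tau_A<\hat\tau<\tau_B$, and consider the closed cones

$$W_\pm:=\{|y-\hat y|\le\pm\kappa(\tau-\hat\tau)\}.$$

We have $A\in W_-$ and $B\in W_+$. Let $t_0$ be the last time at which $x\in W_-$, and let $t_1$ be the first time in $[t_0,T]$ at which $x\in W_+$. We claim that $t_0=t_1$, so that $x(t_0)=\hat s$.

Otherwise, on $(t_0,t_1)$ the arc lies either above the graph of $\beta(\tau)=\hat y+\kappa|\tau-\hat\tau|$ or below the graph of $\beta(\tau)=\hat y-\kappa|\tau-\hat\tau|$. Its endpoints are joined along that graph by at most two flat segments. Put

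$$\Psi(\tau,y):=\int_{\beta(\tau)}^y\mu(\tau,\eta)\,d\eta.$$

In either case, Proposition 8 gives $0<\Psi\le\delta$ along the arc, except over a null set of abscissae. We have $\tau'=0$ at a.e. time lying over that null set, and we read $\Psi\tau'$ as $0$ there.

Integrate $\omega$ from $\hat s$ along the graph of $\beta$ and then vertically. This defines a Lipschitz function with $y$-derivative $\omega_2$ and, for a.e. $\tau$ and all $y$, with $\tau$-derivative $\omega_1-\Psi$. Consequently, replacing the arc by the flat segments lowers $\mathcal A$ by

$$\int_{t_0}^{t_1}\big[\sigma(x,x')+\Psi(x)\tau'\big]\,dt.$$

The integrand is positive a.e. where $\tau'>0$. Where $\tau'\le0$, it is at least $c$ by (7). This contradicts minimality and proves the claim.

*Conclusion.* Suppose that $L(x,x')=L^{**}(x,x')$ a.e. An absolutely continuous function maps null sets, and its set of critical points, to null sets. We can therefore choose $\hat s$ so that the corresponding time $t_0$ has the following properties:

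- it is a Lebesgue point of $x'$ and of $\sigma(x,x')$;
- $\tau'(t_0)\ne0$, and $L=L^{**}$ at $(x(t_0),x'(t_0))$;
- it is not isolated in $x^{-1}(\Gamma)$.

By Proposition 8(b), $|y'(t_0)|\le\frac\kappa2|\tau'(t_0)|$. Since $x$ never returns to $W_-$ after $t_0$, we must have $\tau'(t_0)>0$.

For small $h>0$, the chord from $x(t_0)$ to $x(t_0+h)$ is thus flat. The integrals of $\omega$ along the chord and along the arc differ by $o(h)$, so minimality gives $\int_{t_0}^{t_0+h}\sigma\,dt=o(h)$. Hence $\sigma=0$ at $t_0$. As $L=L^{**}$ there, $x'(t_0)\in C(\hat s,\omega(\hat s))$. Its slope contradicts Proposition 7(b). $\square$

**Theorem 11** *Let $n=2$, assume (BH1)–(BH3), and suppose that $L(s,0)=L^{**}(s,0)$ for all $s$, the value $\infty$ being allowed. The following are equivalent:*

*(i) $L$ is almost convex;*

*(ii) $(\mathcal P_g)$ is exact for every potential;*

*(iii) $(\mathcal P_g)$ is exact whenever $g$ is the square of an affine function.*

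*Without the assumption at zero velocity, (iii) still implies that $L(s,\cdot)$ is almost convex at each state $s$ where $L(s,0)=L^{**}(s,0)$.*

**Proof:** Proposition 3 shows that (i) implies (ii), and (ii) contains (iii). Under (iii), Theorem 10 excludes gaps. Proposition 6 then gives the last assertion, and hence (i). $\square$

For finite lagrangians we now introduce the condition

**(GACH)** $L$ is almost convex at every Goh point.

**Theorem 12** *Let $n\ge1$. Let $L$ be finite and superlinear, with $L$ and $\nabla_sL$ continuous. If (GACH) holds, then $I$ has a minimizer for every $C^1$ potential and all data.*

**Proof:** A relaxed solution exists. By Proposition 9, it satisfies the hypothesis of Proposition 5. $\square$

**Theorem 13** *Let $n=2$, and let $L$ be finite, superlinear and of class $C^2$. Then $I$ has a minimizer for every $C^1$ potential and all data if and only if (GACH) holds.*

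**Proof:** Only necessity remains. Assume that minimizers always exist. By Proposition 4 and Theorem 10, there are no gaps. Suppose that $L$ is not almost convex at a Goh point $(s_0,v_0)$, and translate so that $s_0=0$.

By Proposition 6, lowering the single value $L(0,0)$ to $L^{**}(0,0)$ restores almost convexity of $L(0,\cdot)$. Hence $L(0,0)>L^{**}(0,0)$, and either $v_0=0$ or the radial decomposition of $v_0$ for the lowered function uses the velocity $0$. Substituting decompositions of $0$ into it shows that $D(0,0)\subset D(0,v_0)$. Thus $(0,0)$ is a Goh point.

We have $L(0,\cdot)>L^{**}(0,\cdot)$ on a ball around $0$. For each $v\ne0$ in this ball, the radial decomposition given by Proposition 6 must have $\lambda=0$. So $L^{**}(0,\cdot)$ is affine on $[0,v]$. This convex function is differentiable at $0$, since (3) touches it from above. It is therefore affine on the ball, with some gradient $p_0$. By (1), $0$ is interior to $\operatorname{co}C(0,p_0)$, and so $D(0,0)=C(0,p_0)$.

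Consider the linear span of the differences of the pairs $(v,\nabla_sL(0,v))$, $v\in C(0,p_0)$. Its first projection is $\mathbb R^2$. By (2), any two of its elements $(w,z),(w',z')$ satisfy $z\cdot w'=z'\cdot w$. It is therefore the graph of a symmetric matrix $S$, and for some $q_0$,

$$\nabla_sL(0,v)=q_0+Sv\qquad(v\in C(0,p_0)).$$

Put $\varphi(s)=p_0\cdot s+\frac12Ss\cdot s$ and $G(s)=H(s,\nabla\varphi(s))$. All the functions that attain the maximum defining $G(0)$ have gradient $-q_0$ at $s=0$. By Danskin's theorem,

$$\varepsilon(r):=\max_{|s|\le r}|G(s)-G(0)+q_0\cdot s|=o(r).$$

The function $\chi(r)=r^2+r^{-1}\int_r^{2r}\varepsilon$ is $C^1$ on $[0,\infty)$, with $\chi(0)=\chi'(0)=0$ and $\chi(r)\ge r^2+\varepsilon(r)$. Thus $g(s)=a-q_0\cdot s+\chi(|s|)$ is a nonnegative $C^1$ function for large $a$.

Every arc from $0$ to $0$ satisfies

$$I_c(x)\ge\int_0^T[\nabla\varphi(x)\cdot x'+g(x)-G(x)]\,dt\ge T(a-G(0))+\int_0^T|x|^2\,dt.$$

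Since $L^{**}(0,0)=-G(0)$, the constant arc is the only relaxed solution. It has $I>I_c$, so $I$ has no minimizer by Proposition 4. This is a contradiction. $\square$

**Theorem 14** *Let $n\ge1$, and let $L$ be finite, superlinear and real analytic. Suppose that $I$ has a minimizer for every $C^\infty$ potential and all data. Then the Goh points at which $L$ is not almost convex form a null subset of $\mathbb R^{2n}$.*

**Proof:** Decompositions are locally bounded, so $L^{**}$ is subanalytic. It is therefore analytic outside a closed null set [2]. Removing another closed null set, we may assume that $R:=D_v^2L^{**}$ has locally constant rank. On the remaining open set put

$$Y:=\ker R,\qquad M:=\big(\partial_{s_i}\partial_{v_j}L^{**}\big)_{ij},\qquad p:=\nabla_vL^{**}.$$

Near $v$, the convex set $\operatorname{co}C(s,p)$ is a level manifold of $\nabla_vL^{**}(s,\cdot)$. So $v$ lies in its relative interior, its direction space is $Y$, and $D(s,v)=C(s,p)$. By (3), $\nabla_sL^{**}=\sum\alpha_iq^i$ for every decomposition. Varying the weights gives $M(v^i-v^j)=q^i-q^j$. Hence $(s,v)$ is a Goh point exactly when the bilinear form of $M$ is symmetric on $Y$.

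Both this condition and the condition $v\in Y$ are given locally by analytic equations. Suppose that the theorem is false. Then there is a point $(s_0,v_0)$, with $v_0\ne0$, at which $L$ is not almost convex, near which all points are Goh points, and near which $v\in Y$ holds either never or always.

*A reference arc.* Define a smooth arc $\bar x$ near $t=0$, with $\bar x(0)=s_0$ and $\bar x'(0)=v_0$, as follows. In the first case take $\bar x''=0$. In the second solve $R\bar x''=(M-M^\top)\bar x'$ using the pseudo-inverse of $R$; the right-hand side is orthogonal to $Y$ by the Goh condition.

Along $\bar x$ we have $p'=M^\top\bar x'$ in the first case and $p'=M\bar x'$ in the second. In both cases, the prescriptions

$$S=M\ \text{ on }Y,\qquad S\bar x'=p'$$

are consistent and define a linear map on $Y+\mathbb R\bar x'$ whose bilinear form on that space is symmetric. Extend it to a symmetric matrix $S(t)$ depending smoothly on $t$.

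*The potential.* Write points near $s_0$ as $s=\bar x(t)+\xi$ with $\xi\perp\bar x'(t)$, and set

$$\varphi(s)=\int_0^tp\cdot\bar x'+p(t)\cdot\xi+\tfrac12S(t)\xi\cdot\xi.$$

Since $S\bar x'=p'$, we have $\nabla\varphi=p+S\xi+O(|\xi|^2)$. The vector $(S-M^\top)\xi$ is orthogonal to $Y$, so it equals $R\eta$ for a smooth $\eta=O(|\xi|)$. With $V(s)=\bar x'(t)+\eta$, this gives

$$\nabla\varphi(s)=\nabla_vL^{**}(s,V(s))+O(|\xi|^2).$$

As $H$ is locally Lipschitz, $H(s,\nabla\varphi(s))=G_0(s)+O(|\xi|^2)$, where $G_0=V\cdot\nabla_vL^{**}(s,V)-L^{**}(s,V)$ is smooth.

Choose a $C^\infty$ potential equal to $G_0+k|\xi|^2+a$ near $s_0$, with $k$ and $a$ large. Near $s_0$ we then have

$$L^{**}(s,v)+g(s)\ge a+\nabla\varphi(s)\cdot v,\tag{8}$$

with equality exactly when $\xi=0$ and $v\in\operatorname{co}C(s,\nabla\varphi(s))$.

*Non-existence.* For small $T$, relaxed solutions from $s_0$ to $\bar x(T)$ have length $O(T)$, and $\bar x$ gives equality in (8). By Proposition 4, a minimizer of $I$ must therefore have the form $\bar x\circ\vartheta$, where $\vartheta(0)=0$, $\vartheta(T)=T$ and

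$$\vartheta'\in\Sigma(\vartheta)\ \text{a.e.},\qquad\Sigma(t):=\{r\in\mathbb R:r\bar x'(t)\in C(\bar x(t),p(t))\}.$$

Since almost convexity fails at $(s_0,v_0)$, the set $\Sigma(0)$ misses $[0,1]$ or misses $[1,\infty)$. By upper semicontinuity, $\Sigma(t)$ misses the same interval for all small $|t|$. As $\vartheta'$ has mean $1$, that interval must be $[0,1]$, and $\vartheta'$ must take negative values.

Hence $0\in\operatorname{co}C(s_1,\nabla\varphi(s_1))\setminus C(s_1,\nabla\varphi(s_1))$ at some point $s_1$ of the arc. Take the potential $g+|s-s_1|^2$, the endpoints $A=B=s_1$, and a small time. By (8), the constant arc is the only relaxed solution, and it has $I>I_c$. This problem has no minimizer, a contradiction. $\square$

## 5 Examples of application

**Example 15** $(n=m=2)$ Let $f(s,u)=A_0(s)+u$, where $A_0$ is bounded, of class $C^2$, and satisfies $|A_0|>1$. Let $f_0\ge0$ be a $C^2$ function of $s$ alone. If $U$ is the unit circle, then $L$ is almost convex, so $(\mathcal P_g)$ is exact for every $g$.

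Now remove from $U$ an arbitrarily short open arc with endpoints $u',u''$, and suppose that $A_0+u'$ and $A_0+u''$ are linearly independent at one state. Their midpoint has no radial decomposition, while $L(s,0)=L^{**}(s,0)=\infty$. By Theorem 11, exactness fails for some quadratic potential.

**Example 16** $(n\ge3)$ For a polynomial $a(s)$, let

$$L(s,v)=(v_1^2+v_2^2-v_3)^2+v_3^2+\dots+v_n^2+a(s)v_2+a(s)^2+1.$$

Write $r=v_1^2+v_2^2$. The inequalities $(r-v_3)^2+v_3^2\ge(r^2+v_3^2)/3$ and $av_2+a^2\ge-r/4$ show that $L$ is positive and superlinear.

Replacing $(r-v_3)^2$ by $(r-v_3)_+^2$ gives a convex minorant of $L(s,\cdot)$. For fixed $v_3>0,v_4,\dots,v_n$, this minorant is affine on the disc $\{r\le v_3\}$ and equals $L$ on the boundary circle. It is therefore $L^{**}$.

In particular $L(s,0)=L^{**}(s,0)$. At every point with $r<v_3$, we have $L^{**}<L$, and $L^{**}(s,\cdot)$ is strictly convex along the ray through $v$. So $L(s,\cdot)$ is almost convex for no $s$.

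At such a point, $D(s,v)$ contains the boundary circle. For three distinct points of that circle, the two sides of (2) differ by $\partial_1a(s)$ times twice the oriented area of their triangle. Three conclusions follow.

*(a) Theorem 11 fails for $n\ge3$.* For $a(s)=s_1$, the lagrangian is quartic and satisfies (GACH). By Theorem 12, minimizers exist for all $C^1$ potentials and all data.

*(b) The null set in Theorem 14 cannot be removed for $n\ge3$.* For $a(s)=s_1|s|^2$, the derivative $\partial_1a$ vanishes only at $s=0$. There $\nabla_sL=0$, so (GACH) fails. However, every arc has $x'=0$ a.e. on $\{x=0\}$, so Propositions 9 and 5 still give minimizers for all $C^1$ potentials.

*(c) Lipschitz potentials cannot be allowed in Theorem 12.* Take $n=3$, $a(s)=s_1$ and $g(s)=2(s_1^2+s_2^2)^{1/2}$. With $\Delta=(r-v_3)_+^2+(v_3-1)^2$, we have $|v_2|\le(1+r)/2\le1+\sqrt\Delta$. Hence

$$L^{**}+g=2v_3+\Delta+s_1v_2+s_1^2+g\ \ge\ 2v_3+\tfrac34\Delta+(s_1^2+s_2^2)^{1/2}.$$

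The only relaxed solution from $0$ to $(0,0,T)$ in time $T$ is thus $x(t)=(0,0,t)$. Along it $L=3$ and $L^{**}=2$, so $I$ has no minimizer.

**Example 17** $(n=2)$ Let

$$L(s,v)=(|v|^2-1)^2+s_1v_2+s_1^2+1.$$

Almost convexity fails exactly where $|v|<1$. By the computation in Example 16, none of these points is a Goh point. Theorem 12 gives minimizers for all $C^1$ potentials and all data. The assumption at zero velocity therefore cannot be dropped from the equivalence in Theorem 11.
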